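# A Short Proof of the Random-Order Semi-Streaming Guarantees for Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buchbinder, Feldman, Liu and Sarkar gave random-order semi-streaming algorithms for submodular maximization subject to matroids, matroid $p$-parity, $p$-exchange systems and $p$-systems. We give a short proof of their single-pass theorem, with all of its ratios and its space bound. One deferred-decisions lemma handles the dependence between the algorithm and the arrival order. A filter with buckets of fixed capacity then reduces every constraint class to counting the optimal elements blocked by a greedy prefix. The proof also yields their multi-pass theorem, with $O(r+1/\varepsilon)$ stored elements instead of $O(r/\varepsilon)$.

## 1 Introduction

In constrained submodular maximization, one is given a submodular function $f\colon 2^{\mathcal N}\to\mathbb R_{\ge0}$ and a down-closed family $\mathcal I$ of *independent* sets. The task is to approximate the most valuable independent set $OPT$. An algorithm has ratio $\alpha$ if its output has expected value at least $f(OPT)/\alpha$. We write $n=|\mathcal N|$, and $r\ge1$ for the *rank*, which is the largest size of an independent set. A *semi-streaming* algorithm reads the elements one by one in space $O(r\cdot\mathrm{polylog}(n))$. Throughout, the elements arrive in uniformly random order.

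This model was studied for cardinality constraints in [ASS19, LRVZ21] and for matroids in [Sha20, FLNSZ26, NVZ25]. Buchbinder, Feldman, Liu and Sarkar [BFLS26] treated many classes of constraints at once, in both polynomial and fixed-parameter (FPT) time, the parameter being $r$. Building on their filter, Aggarwal [Agg26] has since improved most of their ratios for $p\ge3$ by considerably longer arguments. For matroids in adversarial order, Hajiaghayi, Mittal and Monemizadeh [HMM26] determined the best single-pass ratio and the number of passes needed to approach $\frac e{e-1}$.

### 1.1 Our Results

We reprove both algorithmic theorems of [BFLS26] without using any of its lemmas. Its additional hardness result for adversarial order is not treated here. As in that paper, $p$ is regarded as a constant in space bounds and error terms.

**Theorem 1.1 (Single pass).** *For every sufficiently small $\varepsilon>0$, each ratio in the last two columns of Table 1 is attained, up to an additive $O(\varepsilon)$, by a single-pass random-order algorithm that stores $O(r\varepsilon^{-2}\log^2(r/\varepsilon))$ elements.*

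| Constraint | Obj. | Known offline ratio $\alpha$ | FPT | Polynomial |
|---|---|---|---|---|
| Matroid | MS | $\frac e{e-1}$ [CCPV11] | $1.801$ | $1.972$ |
| | NS | $2.494$ [BF24] | $2$ (also [NVZ25]) | $3.494$ |
| Matching, matroid 2-intersection | MS | – | $3$ | – |
| | NS | $4$ [FNSW11, LSV10] | $3$ | $6$ |
| Matroid $p$-parity, $p$-matchoid, matroid $p$-intersection | L | $(p+1)\ln2$ [FW26] | $p$ | $(1+\ln2)p-(1-\ln2)$ |
| | MS | $\frac{2p\ln2}{1+\ln2}+O(\sqrt p)$ [FW26] | $p+1$ | $\frac{p+3p\ln2}{1+\ln2}+O(\sqrt p)$ |
| | NS | $\frac{2p\ln2}{1+\ln2}+O(p^{2/3})$ [FW26] | $p+1$ | $\frac{p+3p\ln2}{1+\ln2}+O(p^{2/3})$ |
| $p$-Exchange | L | $\frac{p+1}2$ [FNSW11] | $p$ | $\frac{3p-1}2$ |
| | MS | $\frac{p+3}2$ [War12] | $p+1$ | $\frac{3p+3}2$ |
| | NS | $p+1+\frac1{p-1}$ for $p\ge2$ [FNSW11] | $p+1$ | $2p+1+\frac1{p-1}$ |
| $p$-System (including $p$-extendible) | L | $p$ [Jen76] | $p+1$ | $2p$ |
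| | MS | $p+1$ [FNW78] | $p+2$ | $2p+2$ |
| | NS | $p+O(\sqrt p)$ [FHK23] | $p+2$ | $2p+O(\sqrt p)$ |
| $p$-Extendible | NS | $p+2+\frac1p$ [FHK23] | $p+2$ | $2p+3+\frac1p$ |

*Table 1. The objective is non-negative and either linear (L), monotone submodular (MS) or general submodular (NS). Offline ratios hold up to an additive $\varepsilon$.*

In the next theorem, the passes have independent random orders, as in [FLNSZ26] and in the proof of [BFLS26].

**Theorem 1.2 (Multiple passes).** *For a non-negative monotone submodular function, a matroid constraint and every sufficiently small $\varepsilon>0$, the ratio $\frac e{e-1}+\varepsilon$ is attained with $O(\log(1/\varepsilon))$ passes and $O(r+1/\varepsilon)$ stored elements.*

### Techniques

All our algorithms follow one pattern, which we call a *window process*. The stream is cut at random into $m$ windows $W_1,\dots,W_m$, as described in Section 2. Round $i$ reads $W_i$ and proceeds as follows.

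- It uses a *score* function $w_i\colon\mathcal N\to\mathbb R_{\ge0}$ determined by the *history*, that is, by the record of which element won each earlier round.
- Its *candidates* are the elements of $W_i$ and the earlier winners of the current pass.
- Its *winner* is the candidate of highest score, with ties broken by element identifiers. Its *gain* $g_i$ is the winner's score. If there is no candidate, then there is no winner and $g_i=0$.

The process stores $O(m)$ elements. We use it first with greedy scores. Set
$$
\kappa\triangleq\begin{cases}p&\text{for $p$-exchange systems and matroid $p$-parity,}\\ p+1&\text{for general $p$-systems,}\end{cases}
$$
and let $c\triangleq\kappa-1$ for linear $f$, and $c\triangleq\kappa$ otherwise.

**Proposition 1.3 (Filtering).** *Let $\delta\in(0,1/2]$ and $m=\lceil r/\delta\rceil$. There is a polynomial-time algorithm that builds a set $S\in\mathcal I$ in the first $r$ rounds of a window process, and then retains a set $H$ of later elements. It always stores $O(r\delta^{-2}\log^2(r/\delta))$ elements, and the most valuable independent subset $A^*$ of $S\cup H$ satisfies*
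$$c\cdot\mathbb E[f(S)]+\mathbb E[f(A^*)]\ge(1-(\kappa+3)\delta)\cdot f(OPT).$$

**Corollary 1.4.** *An offline algorithm of ratio $\alpha$ yields a single-pass algorithm of ratio $\alpha+c+O(\varepsilon)$ within the space bound of Theorem 1.1.*

*Proof.* Take $\delta=\varepsilon$, run the offline algorithm on $S\cup H$ to get a set $A$, and output the better of $S$ and $A$. Then
$$(c+\alpha)\,\mathbb E[\max\{f(S),f(A)\}]\ge c\,\mathbb E[f(S)]+\mathbb E[f(A^*)]\ge(1-O(\varepsilon))f(OPT).\qquad\square$$

Exhaustive search over $S\cup H$ has $\alpha=1$ and takes FPT time. For polynomial time, we use the offline algorithms in Table 1. These are the same black boxes as in [BFLS26], run on inputs of the same size. This gives every row of the table except the first. For that row and for Theorem 1.2, we use scores that measure the benefit of a swap.

**Proposition 1.5 (Boosting).** *Let $(\mathcal N,\mathcal I)$ be a matroid and let $f$ be monotone. Consider $\ell$ consecutive rounds, possibly spanning several passes of $m$ windows each, and a set $A_0\in\mathcal I$ determined by the history preceding them. In polynomial time, and with $O(r)$ additional stored elements, these rounds can produce a set $A_\ell\in\mathcal I$ with*
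$$\mathbb E[f(A_\ell)]\ge(1-\lambda)\cdot f(OPT)+\lambda h_0\cdot\mathbb E[f(A_0)],$$
*where $q\triangleq\frac1{m+r}$, $h_0\triangleq(1-q)^\ell$ and $\lambda\triangleq e^{h_0+q-1}$.*

**What is borrowed.** The plan of filtering and boosting, Corollary 1.4, the use of the Lovász extension and the final averaging in Section 3.2 come from [BFLS26]. Filtering against a greedy solution built from windows originates in [NVZ25]. Letting earlier winners compete again is due to [ASS19], and was developed in [Sha20, LRVZ21, FLNSZ26]. The swap calculation in Lemma 5.1 condenses that of [BFLS26], which is based on the Poisson process of [GKSS26]. Counting blocked elements at each weight level is the classical analysis of the greedy algorithm [Jen76]. Aggarwal [Agg26] also charges losses to matroid rank level by level, for linear objectives on parity systems.

**What is simpler.** Three parts of the proof in [BFLS26] are replaced.

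1. *The random order.* That proof first analyzes an offline algorithm with independent samples. To transfer the analysis, it characterizes all window assignments consistent with a history, deduces conditional independence, and thins the windows. We need only a tail bound on the winner's position in the score order, which takes one paragraph (Lemma 2.3). The same bound serves the filter.
2. *The filter.* Their filter uses rounded value thresholds and aborts on overflow. It is analyzed by two separate charging arguments. Ours groups the elements by the length of the greedy prefix that blocks them, and keeps the best few of each group. Its space bound holds by construction, and one argument covers all constraint classes.
3. *The exchanges.* They construct explicit assignments of optimal elements to greedy ones. This takes an inductive partition lemma for $p$-systems and, for parity, the basis exchange theorems of Greene–Woodall and Lasoń. We need only the *number* of elements that a prefix blocks (Lemma 4.1). For $p$-systems, the bound on this number is the definition. For parity, it is one rank inequality.

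## 2 Preliminaries

We write $X+u$ and $X-u$ for adding and removing an element, and $f(Y\mid X)\triangleq f(X\cup Y)-f(X)$. Submodularity means that $f(u\mid X)\ge f(u\mid Y)$ whenever $X\subseteq Y$ and $u\notin Y$.

### Extensions

**Lemma 2.1 (Lovász [Lov83]).** *If $f$ is submodular and $R$ is a random set with $\Pr[u\in R]=y_u$ for every $u$, then $\mathbb E[f(R)]\ge\int_0^1f(\{u:y_u\ge\theta\})\,d\theta$.*

The *multilinear extension* is $F(\mathbf x)\triangleq\mathbb E[f(R)]$, where $R$ contains each $u$ independently with probability $x_u$. It is affine in each coordinate, with $\partial_uF(\mathbf x)=\mathbb E[f(R+u)-f(R-u)]$. For monotone submodular $f$, these derivatives are non-negative and non-increasing in $\mathbf x$, so $t\mapsto F(t\mathbf x)$ is concave [CCPV11]. For such $f$ we also have
$$\sum_{o\in OPT}\partial_oF(\mathbf x)\ge\mathbb E\Big[\sum_{o\in OPT}f(o\mid R)\Big]\ge f(OPT)-F(\mathbf x).\tag{1}$$

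### Independence Systems

- **$p$-System:** Any two maximal independent subsets of the same set differ in size by a factor of at most $p$.
- **$p$-Exchange:** For all $S,O\in\mathcal I$ there are sets $Y_o\subseteq S\setminus O$ of size at most $p$, one for each $o\in O\setminus S$. No element lies in more than $p$ of them, and $(S\setminus\bigcup_{o\in U}Y_o)\cup U\in\mathcal I$ for every $U\subseteq O\setminus S$.
- **Matroid $p$-Parity:** The elements $u$ correspond to disjoint sets $v(u)$ of size at most $p$ in an underlying matroid. A set $X$ is independent exactly when $\bigcup_{u\in X}v(u)$ is independent in that matroid.

These classes are closed under restriction to a subset of $\mathcal N$. Matroid $p$-parity includes $p$-matchoids and matroid $p$-intersection, and in particular matroids ($p=1$) and matchings ($p=2$). Every $p$-extendible system is a $p$-system.

The next lemma is Brualdi's bijective exchange theorem, applied to bases extending $A$ and $O$. Images outside $A$ are replaced by a dummy symbol $\bot$.

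**Lemma 2.2 (Brualdi [Bru69]).** *For independent sets $A,O$ of a matroid, there is a map $\pi\colon O\to A\cup\{\bot\}$ that fixes $O\cap A$ pointwise, takes each value in $A$ at most once, and satisfies $A-\pi(o)+o\in\mathcal I$ for all $o\in O$.*

### Oracles

As in [BFLS26], the algorithms know $n$ and $r$, and have an independence oracle and value oracles for $f$ and $F$. Section 5.1 shows how to dispense with the oracle for $F$.

### Random Windows

We choose the window sizes as the bin loads obtained by throwing $n$ balls independently and uniformly into $m$ bins. Given the sizes, the partition of $\mathcal N$ into windows is uniformly random. Hence every element lies in a uniformly random window, independently of the other elements [LRVZ21, Lemma 2.1].

**Lemma 2.3.** *Conditioned on any history preceding round $i$ of a window process:*

*(a) For every integer $k\ge0$, the probability that at least $k$ elements of $\mathcal N$ have score greater than $g_i$ is at most $e^{-k/m}$.*

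*(b) $\mathbb E[g_i]\ge\frac1{m+r}\sum_{o\in OPT}w_i(o)$.*

*Proof.* Fix the earlier passes, if any, and reveal the windows of the current pass only as needed. To find the winner of round $j$, scan all of $\mathcal N$ by decreasing score, breaking ties by identifiers. If the current element $u$ is an earlier winner, stop. Otherwise ask "is $u\in W_j$?", and stop if the answer is yes. The scan stops exactly at the winner, if there is one, so the answers determine the history.

Suppose that $u$ is asked about in round $i$. All previous answers about $u$ were negative, since $u$ has never won, and they all concerned other windows. Each answer constrains only one element. Thus, given all answers so far, the window of $u$ is uniform among those not yet excluded for it, and these include $W_i$. The answer is therefore yes with conditional probability at least $1/m$. The event in (a) requires round $i$ to begin with $k$ negative answers, so its probability is at most $e^{-k/m}$.

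For (b), fix $\tau>0$, and let $k\le r$ be the number of elements $o\in OPT$ with $w_i(o)>\tau$. By (a),
$$\Pr[g_i>\tau]\ge1-e^{-k/m}\ge\frac k{m+k}\ge\frac k{m+r}.$$
Integrating over $\tau$ gives (b). $\square$

## 3 The Matroid Results

In this section, we derive Theorem 1.2 and the first row of Table 1 from the two propositions.

### 3.1 Multiple Passes

*Proof of Theorem 1.2.* Make $\lceil2\ln(1/\delta)\rceil$ passes with $m=\max\{r,\lceil1/\delta\rceil\}$ windows each. Apply Proposition 1.5 to all of their rounds, starting from $A_0=\varnothing$. Then $q\le\delta$ and $qm\ge1/2$, so $h_0\le e^{-q\ell}\le\delta$. Therefore,
$$\mathbb E[f(A_\ell)]\ge(1-e^{2\delta-1})\cdot f(OPT).$$
Taking $\delta$ to be a small constant multiple of $\varepsilon$ gives the ratio. The list of winners is discarded after each pass, so $O(m+r)=O(r+1/\varepsilon)$ elements are stored. $\square$

### 3.2 A Single Pass

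*Proof of Theorem 1.1 for the first row of Table 1.* Run one window process with $m=\lceil r/\varepsilon\rceil$. Its first $r$ rounds build the set $S$ of Proposition 1.3, with $\delta=\varepsilon$. Its remaining $\ell=m-r$ rounds boost $A_0=S$ as in Proposition 1.5, while the filter collects $H$ in parallel. At the end, run an offline algorithm of ratio $\alpha$ on $S\cup H$ to get a set $A$, and output the better of $A$ and $A_\ell$. The space is dominated by that of the filter.

Here $q\le\varepsilon$ and $q\ell=1-O(\varepsilon)$, so $h_0=1/e\pm O(\varepsilon)$. Put
$$\mu\triangleq1-e^{1/e-1}=0.46853\ldots\qquad\text{and}\qquad\nu\triangleq e^{1/e-2}=0.19551\ldots$$
Since $\kappa=1$ for matroids, the two propositions give
$$
\begin{aligned}
\mathbb E[f(A_\ell)]-\nu\,\mathbb E[f(S)]&\ge(\mu-O(\varepsilon))f(OPT),\\
\alpha\,\mathbb E[f(A)]+\mathbb E[f(S)]&\ge(1-O(\varepsilon))f(OPT).
\end{aligned}
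$$
Adding $\nu$ times the second inequality to the first shows that the output has ratio $\frac{1+\alpha\nu}{\mu+\nu}+O(\varepsilon)$. The fraction is below $1.801$ for $\alpha=1$, and below $1.972$ for $\alpha=\frac e{e-1}$. $\square$

## 4 From Offline to Single-Pass Algorithms

In this section, we prove Proposition 1.3. An independent set $X$ *blocks* an element $u$ if $X+u\notin\mathcal I$. An element is *late* if it lies outside $W_1\cup\dots\cup W_r$.

> **Algorithm 1: Bucket Filter.** Let $m=\lceil r/\delta\rceil$ and $K=\lceil m\ln(r/\delta)\rceil$.
>
> 1. Start with $S=\varnothing$. In each round $i=1,\dots,r$, the score of $u$ is $0$ if the current $S$ blocks $u$, and $\max\{f(u\mid S),0\}$ otherwise. Add the winner to $S$ if $g_i>0$.
> 2. From now on $S$ is fixed. Let $P_j$ consist of the first $\min\{j,|S|\}$ elements added to it.
> 3. For each late $u$ with $\{u\}\in\mathcal I$, let $b(u)\in\{1,\dots,r\}$ be the least $j$ such that $P_j$ blocks $u$, and send $u$ to bucket $\lfloor\log_{1+\delta}b(u)\rfloor$. If there is no such $j$, set $b(u)=\infty$ and send $u$ to bucket $\infty$.
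> 4. Each bucket retains its $K$ elements of largest marginal $f(u\mid S)$, or all its elements if it has fewer. Let $H$ be the set of retained elements.

There are at most $2+\log_{1+\delta}r$ buckets, which gives the space bound. The constraint enters the analysis only through the following lemma, whose proof is deferred to Section 4.1.

**Lemma 4.1.** *Let $S$ and $O$ be disjoint independent sets, with $S$ ordered and $O$ partitioned into $O_H$ and $O_L$. There is a set $Z\subseteq S$ with $Z\cup O_H\in\mathcal I$ such that every prefix $X$ of $S$ blocks at most $(\kappa-1)|X|+|X\cap Z|$ elements of $O_L$.*

We apply it to the set $S$ of the algorithm and the set $O$ of late elements of $OPT$, with $O_H=O\cap H$ and $O_L=O\setminus H$.

Let $\mathcal G$ be the event that, in every round $i\le r$, fewer than $K$ elements of $\mathcal N$ have score greater than $g_i$. By Lemma 2.3(a), $\mathcal G$ fails with probability at most $re^{-K/m}\le\delta$.

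**Lemma 4.2.** *If $\mathcal G$ holds, then $f(S\cup O)\le\kappa(1+\delta)f(S)+f(A^*)$.*

*Proof.* For $s\in S$, let $g(s)>0$ be the gain of the round that added $s$. Fix $\tau>0$, and let $j\in\{0,\dots,r\}$ be maximal such that $g_1,\dots,g_j>\tau$. Then $P_j$ is the solution after round $j$. It has $j$ elements, and all of them satisfy $g(s)>\tau$.

We claim that fewer than $K$ late elements $u$ have both $f(u\mid S)>\tau$ and $b(u)>j$. If $j=r$ there are none, because an independent set of size $r$ blocks every element outside it. If $j<r$, then each such $u$ has $w_{j+1}(u)\ge f(u\mid S)>\tau\ge g_{j+1}$, and the claim follows from $\mathcal G$.

Now consider any $o\in O_L$ with $f(o\mid S)>\tau$. Since $o$ was discarded, its bucket holds $K$ elements of marginal greater than $\tau$. By the claim, one of them has $b(u)\le j$, and hence $b(o)\le(1+\delta)j$. So every such $o$ is blocked by the prefix $P_{\lfloor(1+\delta)j\rfloor}$, which has at most $\delta j$ elements outside $P_j$. Lemma 4.1 gives
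$$
\begin{aligned}
|\{o\in O_L:f(o\mid S)>\tau\}|&\le(\kappa-1)j+|P_j\cap Z|+\kappa\delta j\\
&\le(\kappa-1+\kappa\delta)\,|\{s\in S:g(s)>\tau\}|+|\{s\in Z:g(s)>\tau\}|.
\end{aligned}
$$
Every $Y\subseteq S$ satisfies $\sum_{s\in Y}g(s)\le f(Y)$, by submodularity and $f(\varnothing)\ge0$. Integrating over $\tau>0$ therefore yields
$$\sum_{o\in O_L}f(o\mid S)\le(\kappa-1+\kappa\delta)f(S)+f(Z).$$
Since $Z\subseteq S$ and $O$ is disjoint from $S$, submodularity now gives
$$f(S\cup O)\le f(S)+\sum_{o\in O_L}f(o\mid S)+f(O_H\mid Z)\le\kappa(1+\delta)f(S)+f(Z\cup O_H).$$
Finally, $Z\cup O_H$ is an independent subset of $S\cup H$, so its value is at most $f(A^*)$. $\square$

*Proof of Proposition 1.3.* When $\mathcal G$ fails, we still have $f(S\cup O)\le f(S)+f(O)\le f(S)+f(OPT)$. Together with Lemma 4.2 and $f(S)\le f(OPT)$, this gives
$$\mathbb E[f(S\cup O)]\le\kappa\,\mathbb E[f(S)]+\mathbb E[f(A^*)]+(\kappa+1)\delta f(OPT).$$
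Each element is late with probability $1-r/m\ge1-\delta$. Thus $S\cup O$ contains each element of $OPT$ with probability at least $1-\delta$, and each other element with probability at most $\delta$. In Lemma 2.1, the integrand is then $f(OPT)$ for $\theta\in(\delta,1-\delta)$, and non-negative elsewhere. Hence $\mathbb E[f(S\cup O)]\ge(1-2\delta)f(OPT)$, which proves the proposition with $c=\kappa$.

For linear $f$, we have instead $\mathbb E[f(S\cup O)]\ge\mathbb E[f(S)]+(1-\delta)f(OPT)$, which proves it with $c=\kappa-1$. $\square$

### 4.1 Proof of Lemma 4.1

In each case we choose $Z$, and then bound the size of the set $U\subseteq O_L$ of elements blocked by an arbitrary prefix $X$.

**$p$-Systems.** Take $Z=\varnothing$. The set $X$ is a maximal independent subset of $X\cup U$, and $U$ is independent. Hence $|U|\le p|X|$.

**$p$-Exchange systems.** Take $Z=S\setminus\bigcup_{o\in O_H}Y_o$, so that $Z\cup O_H\in\mathcal I$. For $o\in U$, the set $Y_o$ must meet $X$, because $(S\setminus Y_o)+o\in\mathcal I$. An element of $Z$ lies in at most $p$ of the sets $Y_o$ with $o\in O_L$, and an element of $S\setminus Z$ lies in at most $p-1$ of them. Hence $|U|\le(p-1)|X|+|X\cap Z|$.

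**Matroid $p$-parity.** Let $\rho(Y)$ be the rank of $\bigcup_{u\in Y}v(u)$ in the underlying matroid. This function is integer-valued, monotone and submodular. For $Y\in\mathcal I$ and $u\notin Y$, we have $\rho(u\mid Y)\le|v(u)|$, with equality exactly when $Y+u\in\mathcal I$.

Add the elements of $S$ to $O_H$ in order, and let $Z$ consist of those that raise $\rho$ by $p$. By submodularity, they still raise it by $p$ when the other elements of $S$ are skipped, so $Z\cup O_H\in\mathcal I$. The other elements raise $\rho$ by at most $p-1$, so
$$\rho(X\mid O_H)\le(p-1)|X|+|X\cap Z|.$$
Since $U\cup O_H$ is independent and $X$ blocks every element of $U$,
$$\sum_{o\in U}|v(o)|=\rho(U\mid O_H)\le\rho(X\mid O_H)+\sum_{o\in U}\rho(o\mid X)\le\rho(X\mid O_H)+\sum_{o\in U}(|v(o)|-1).$$
Thus $|U|\le\rho(X\mid O_H)$, which completes the proof. $\square$

## 5 Boosting by Swaps

In this section, we prove Proposition 1.5. We number the given rounds $1,\dots,\ell$, and recall that $q=1/(m+r)$.

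> **Algorithm 2: Swaps at Increasing Heights.** In round $i=1,\dots,\ell$, let $h_i=(1-q)^{\ell-i}$ and $A=A_{i-1}$.
>
> 1. The *options* of an element $u$ are the independent sets among $A$, $A+u$ and $A-a+u$ for $a\in A$.
> 2. The score of $u$ is the maximum of $F(h_i\mathbf 1_B)-F(h_i\mathbf 1_A)$ over its options $B$.
> 3. Let $A_i$ be the best option of the winner, with ties broken by a fixed rule. If there is no winner, let $A_i=A$.

The scores are non-negative and determined by the history, so Lemma 2.3 applies. For $0\le i\le\ell$, let $D_i\triangleq f(OPT)-\mathbb E[F(h_i\mathbf 1_{A_i})]\ge0$.

**Lemma 5.1.** *For $1\le i\le\ell$, $(1+qh_i)D_i\le D_{i-1}$.*

*Proof.* Condition on the history preceding round $i$. Write $A=A_{i-1}$, $h=h_i$, $\mathbf x=h\mathbf 1_A$ and $\partial_u=\partial_uF(\mathbf x)$, with $\partial_\bot=0$. Let $\pi$ be the map of Lemma 2.2 for $A$ and $OPT$. For $o\in OPT\setminus A$, the option $A-\pi(o)+o$ shows that
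$$w_i(o)\ge h\,\partial_oF(h\mathbf 1_{A-\pi(o)})-h\,\partial_{\pi(o)}\ge h(\partial_o-\partial_{\pi(o)}).$$
The bound $w_i(o)\ge h(\partial_o-\partial_{\pi(o)})$ also holds for $o\in OPT\cap A$, where its right side is zero. Since $F(h\mathbf 1_{A_i})=F(\mathbf x)+g_i$, Lemma 2.3(b) gives
$$
\begin{aligned}
\mathbb E[F(h\mathbf 1_{A_i})]&\ge F(\mathbf x)-qh\sum_{a\in A}\partial_a+qh\sum_{o\in OPT}\partial_o\\
&\ge F((1-q)\mathbf x)+qh\,\big(f(OPT)-F(\mathbf x)\big)\\
&\ge F(h_{i-1}\mathbf 1_A)+qh\,\big(f(OPT)-\mathbb E[F(h\mathbf 1_{A_i})]\big).
\end{aligned}\tag{2}
$$
The second line uses (1) and the fact that the concave function $t\mapsto F(t\mathbf x)$ lies below its tangent at $t=1$. The third line uses $g_i\ge0$. Averaging over histories gives $D_{i-1}-D_i\ge qh_iD_i$. $\square$

*Proof of Proposition 1.5.* We have $qh_i=h_i-h_{i-1}$ and $h_\ell=1$. Since $\ln(1+y)\ge(1-q)y$ for $y\in[0,q]$,
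$$\sum_{i=1}^\ell\ln(1+qh_i)\ge(1-q)(1-h_0)\ge1-h_0-q.$$
Lemma 5.1 therefore gives $f(OPT)-\mathbb E[f(A_\ell)]=D_\ell\le\lambda D_0$. By concavity and $f(\varnothing)\ge0$, we have $F(h_0\mathbf 1_{A_0})\ge h_0f(A_0)$. Hence $D_0\le f(OPT)-h_0\,\mathbb E[f(A_0)]$, and the stated bound follows. Apart from the window process, the algorithm stores only its current solution and the options being compared. $\square$

### 5.1 Evaluating the Multilinear Extension

An oracle for $f$ suffices, by standard sampling. The scores of a round depend on at most $n(r+1)+1$ values $F(h_i\mathbf 1_B)$, with the value for $B=A$ shared by all elements. Replace each value by an average of $N$ fresh samples. Each sample lies in $[0,f(OPT)]$ because $B$ is independent. For the analysis, draw the random bits of all these estimates in advance, including those that are never used. Lemma 2.3 applies conditioned on these bits.

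Let $\eta$ be the largest estimation error in a round. Summing the variances gives
$$\mathbb E[\eta]\le f(OPT)\sqrt{(n(r+1)+1)/N},$$
which is at most $\varepsilon f(OPT)/\ell$ for a polynomial $N$. Every score changes by at most $2\eta$, and the true increase of $F$ is at least $g_i-2\eta$. So (2) loses at most $6\eta$. The total expected loss over the $\ell$ rounds is at most $6\varepsilon f(OPT)$, which both theorems absorb after rescaling $\varepsilon$. The averages are accumulated one sample at a time, so no further elements are stored.
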